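# Rank-Width Governs Inference with Overlapping Cardinality Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference with cardinality potentials is efficient when their scopes are nested. Tarlow et al. (2012) asked which weaker conditions suffice. We show that the cost of inference on *every* pattern of scopes is governed by the rank-width $k$ of its incidence matrix over the rationals. Fix a pattern and replace each variable by $N$ copies. Message passing then takes time $N^{O(k)}$. We prove that, under the Exponential Time Hypothesis, every algorithm needs time $N^{k^{1/2-o(1)}}$, even if it is designed for that one pattern and only decides whether some configuration has positive weight. The bound therefore covers MAP inference and approximate marginals as well as exact ones. It follows that a condition preserved by copying variables guarantees polynomial-time inference exactly when it bounds rank-width. The proof uses no grid theorem. It shows that any 0/1 matrix of rank-width $k$, used $k^{o(1)}$ times, can realize an arbitrary linear map among $k^{1/2-o(1)}$ of its rows and columns.

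## 1 Introduction

For graphical models with arbitrary pairwise factors, we know which structures permit fast inference. Low tree-width suffices, and under standard assumptions nothing else does. High order factors of a restricted form escape this conclusion. A cardinality potential, which depends only on how many of its binary variables are active, may involve every variable and still be easy.

Tarlow et al. (2012) showed that any number of these potentials can be combined if every two scopes are disjoint or comparable. They left open how far this condition can be weakened. Several dynamic programs now give broader sufficient conditions. To know where tractability ends, one also needs a lower bound for every remaining pattern.

Such a bound faces an obstacle that is absent for pairwise factors. A graph of large tree-width has many paths along which a reduction can route information, and unwanted edges can be switched off. A cardinality potential receives only the sum of its variables. In a dense pattern, information meant for one potential is mixed into the counts of many others.

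We show that this interference can always be cancelled. Every pattern of rank-width $k$ supports arbitrary simultaneous communication among $k^{1/2-o(1)}$ of its elements. This gives our main result, Theorem 1: the best exponent for inference on a pattern lies between $k^{1/2-o(1)}$ and $O(k)$. The upper bound uses known methods. The lower bound is the contribution of this paper.

## 2 Related Work

### 2.1 Algorithms

Cunningham and Geelen (2007) solve integer programs with nonnegative matrices of bounded branch-width in pseudopolynomial time. Oum et al. (2014) use rank over $\mathbb Q$ to bound the number of count vectors crossing a cut, which is the idea behind our Proposition 1. Cohen et al. (2013), de Colnet et al. (2024) and Del Pia (2025) give tractable structures for counting and separable constraints. Zheng et al. (2026) bound the exponent of lifted inference by a related width.

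### 2.2 Lower Bounds

Grohe (2007) and Chandrasekaran et al. (2008) show that bounded tree-width is necessary for general factors. Marx (2010) obtains an exponent of order $k/\log k$ for binary constraints on any class of graphs of tree-width $k$. As in our setting, the domains grow while the structure stays fixed. These results need a separate factor on each edge.

Fomin et al. (2018) prove lower bounds for integer programming in terms of matrix width, but their reductions choose the matrix. For a matrix that cannot be chosen, the usual tool is the grid theorem of Geelen et al. (2007). It concerns a fixed finite field, and we know of no published polynomial bound for it.

### 2.3 Sources of the Method

Cancelling interference among $m$ users with about $m^2$ relays comes from work on generic wireless channels (Rankov & Wittneben, 2007). Generic transfer matrices come from network coding (Koetter & Médard, 2003). Section 5.1 is inspired by the cut-matching game (Khandekar et al., 2009) and by hierarchical expander constructions (Chuzhoy et al., 2020). Section 5.2 builds on the principle that small displacement rank forces singular values to decay (Beckermann & Townsend, 2017).

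## 3 Results from Other Fields

We use the following published results. Logarithms have base two, and $M[X,Y]$ is the submatrix with rows $X$ and columns $Y$. Put
$$\delta_T(X)=\min(|T\cap X|,|T\setminus X|).$$
A matroid on $W$ with rank function $r$ has connectivity function $\rho(X)=r(X)+r(W\setminus X)-r(W)$. The *width* of $\rho$ is the least $k$ for which some rooted binary tree with leaf set $W$ has $\rho(X)\le k$ whenever $X$ is the set of leaves below a node.

**(F1) Well-linked sets** (Oum & Seymour, 2006). If $\rho$ has width $k\ge1$, there is a set $T$ of size $k-1$ with $\rho(X)\ge\delta_T(X)$ for all $X$. A tree of width at most $3k+1$ can be found with $2^{O(k)}|W|^{O(1)}$ time and evaluations of $\rho$.

**(F2) Linking** (Tutte, 1965). Let $T^+,T^-$ be disjoint sets of size $z$, with $\rho(X)\ge z$ whenever $T^+\subseteq X\subseteq W\setminus T^-$. Then there is a set $O$, disjoint from both, such that $O\cup T^+$ and $O\cup T^-$ are bases.

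**(F3) Mixed matrices** (Hartfiel & Loewy, 1984; see Murota, 2000). Add distinct indeterminates to some entries of a rational $n\times n$ matrix. If the determinant is identically zero, some $a\times b$ submatrix contains no indeterminate and has rank less than $a+b-n$.

**(F4) Noncommutative rank** (Fortin & Reutenauer, 2004; Ivanyos et al., 2018, Theorem 1.5, padded with zero rows). Let $F_i:\mathcal U\to\mathcal U'$ be linear maps of finite-dimensional rational spaces. Suppose that every subspace $\mathcal Y\subseteq\mathcal U$ satisfies
$$\operatorname{codim}\mathcal Y+\dim\sum_iF_i\mathcal Y\ \ge\ \dim\mathcal U'.$$
Then $\sum_iF_i\otimes X_i$ is onto for some $t$ and some rational $t\times t$ matrices $X_i$.

**(F5) Polynomial approximation** (Bernstein; see Trefethen, 2013, Theorem 8.2). Let $q\ge1$ and $0<\epsilon\le1/2$. A function that is analytic and bounded by $2$ within distance $1/(4q)$ of $[0,2]$ is approximated on $[0,2]$ to error $\epsilon$ by a polynomial of degree $O(q\log(q/\epsilon))$.

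We use the Exponential Time Hypothesis (ETH) in the form given by sparsification (Impagliazzo et al., 2001): for some $\epsilon_0>0$, no algorithm decides 3-SAT with $n$ clauses in time $O(2^{\epsilon_0n})$.

## 4 Overlapping Cardinality Potentials

### 4.1 Model Structure

A *pattern* $H=(V,S)$ is a set $V$ of variables with a family $S$ of subsets. A model on $H$ is
$$p(\boldsymbol y)=\frac1Z\prod_{v\in V}\theta_v(y_v)\prod_{s\in S}f_s\Big(\sum_{v\in s}y_v\Big),\qquad \boldsymbol y\in\{0,1\}^V. \tag{1}$$
The potentials are tables of nonnegative rationals. The model is *feasible* if its total weight $Z$ is positive.

Let $A\in\{0,1\}^{S\times V}$ be the incidence matrix, and let $W=V\sqcup S$ be the set of *elements*. The possible counts lie in the space
$$\mathcal C=\{(c,Ac):c\in\mathbb Q^V\}\subseteq\mathbb Q^W.$$
Let $r(X)$ be the dimension of the projection of $\mathcal C$ onto the coordinates $X$. This is a matroid rank function, $V$ is a basis, and
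$$\rho(X)=\operatorname{rk}A[S\cap X,V\setminus X]+\operatorname{rk}A[S\setminus X,V\cap X].$$
The *rank-width* of $H$ is the width of $\rho$. It is the $\mathbb Q$-rank-width of the incidence graph, so it is bounded on a class exactly when incidence clique-width is (Oum et al., 2014).

The *blow-up* $H[N]$ has variables $V\times\{1,\dots,N\}$. Its sets are $s\times\{1,\dots,N\}$ for $s\in S$, and the *groups* $\{v\}\times\{1,\dots,N\}$. The groups are what the singleton scopes of unary potentials become under copying.

Blow-ups preserve nestedness. They also have rank-width at most $\max(k,1)$ if $H$ has rank-width $k$: replace each leaf $v$ by a node whose children are its group and a tree on its copies.

**Theorem 1.** *Assume ETH. There are constants $c,C>0$ with the following property. Let $H$ be any pattern of rank-width $k\ge4$. Suppose an algorithm decides feasibility of models on $H[N]$ with 0/1-valued potentials in time $O(N^\gamma)$, where $\gamma\ge1$. Then*
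$$\gamma\ \ge\ c\,\sqrt k\;2^{-C\sqrt{\log k\,\log\log k}}.$$
*The algorithm and the constant in its running time may depend on $H$.*

Equivalently, the bound holds for the following problem on each fixed 0/1 matrix $A$. Given lists $R_w$ of nonnegative integers of size $O(N)$, decide whether some integer vector $x$ has $x_v\in R_v$ and $(Ax)_s\in R_s$ for all $v$ and $s$.

### 4.2 Example Patterns

**Recursive Cardinality models:** Nested patterns have rank-width at most one. In a tree that follows the nesting, a set below a node has no variable outside that node, and every other set contains all or none of the node's variables.

**Extra potentials:** Adding $j$ arbitrary sets to a nested pattern gives rank-width at most $j+1$, since each adds one row to $A$.

**Sliding windows:** The windows of length $\ell$ in a sequence have rank-width at most $\ell$. List the variables in order and place each window after its last variable.

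### 4.3 Message Passing

**Proposition 1.** *For a model of description length $n$ on a pattern of rank-width $k$, the value $Z$, all marginals and a MAP configuration can be computed in time $n^{O(k+1)}$. An exact sample takes the same expected time.*

*Proof.* Find a tree by (F1), and let $D=|V|$. At a node with leaf set $X$, introduce two auxiliary vectors. The vector $z$ is the contribution of the variables in $X$ to the sets outside $X$. The vector $z'$ is the contribution of the other variables to the sets in $X$. They have entries in $\{0,\dots,D\}$ and lie in the column spaces of the two matrices defining $\rho(X)$. There are thus at most $(D+1)^{\rho(X)}$ pairs, and they can be enumerated from row bases.

Let $\mu_X(z,z')$ be the product of the potentials in $X$, with $z'$ added to the counts, summed over assignments to $V\cap X$ that contribute $z$. If the children are $X_1,X_2$, then
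$$\mu_X(z,z')=\sum_{z_1,z_2}\mu_{X_1}\big(z_1,(z'+z_2)|_{S\cap X_1}\big)\,\mu_{X_2}\big(z_2,(z'+z_1)|_{S\cap X_2}\big).$$
The sum is over pairs with $z_1+z_2=z$ on $S\setminus X$, and out-of-range terms vanish. The root gives $Z$. Replacing sums by maxima gives MAP, and clamping variables gives marginals and samples. □

## 5 The Lower Bound

**Overview.** Writing counts in a large base stores many vectors of $\mathcal C$ at once, one per digit. Each element sees only its own coordinate of these vectors and may impose any constraint on what it sees. Given a basis, we regard a vector of $\mathcal C$ as a channel from the basis elements to the others.

Section 5.1 finds a few bases whose channels carry information across cuts in both directions. Section 5.3 shows that these channels, with local linear operations, realize any linear map among $m$ elements. By (F4), a failure would give a nearly invariant family of subspaces. The rank bound of Section 5.2 turns that family into a small cut, which cannot exist. Section 5.4 uses the resulting linear map to check a formula.

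### 5.1 Orienting the Pattern

The *slack* of a basis $\beta$ at $X$ is $\sigma_\beta(X)=r(X)-|\beta\cap X|\ge0$. It measures the capacity of the channel into $X$, and $\sigma_\beta(X)+\sigma_\beta(W\setminus X)=\rho(X)$. The slack $\sigma$ of a list of bases is the sum of their slacks. Put $\tau=2^{\sqrt{\log k\log\log k}}$.

**Proposition 2.** *If $H$ has rank-width $k\ge4$, there are a list of $L\le\tau^{O(1)}$ bases and a set $T\subseteq W$ of size at least $k/\tau^{O(1)}$ such that*
$$\sigma(X)\ge\delta_T(X)\qquad\text{for every }X\subseteq W. \tag{2}$$

*Proof.* Let $T_0$ be the set given by (F1). Put $q=\lceil\tau\rceil$, $Q=256q$ and $\Delta=\lceil16\log k\rceil$. Say that a list *holds* a family $\mathcal K$ of disjoint subsets of $T_0$, called clusters, if $\sigma(X)\ge\sum_{K\in\mathcal K}\delta_K(X)$ for all $X$. The empty list holds the singletons.

*Claim.* If $L$ bases hold $n\ge8Q$ clusters of size $z$, then $(2\Delta+1)L+2Q\Delta$ bases hold at least $n/(4q)$ clusters of size $qz$.

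Apply the claim until fewer than $8Q$ clusters remain. This takes $i\le\log k/\log q$ steps. The final clusters have size $q^i\ge(k-1)/(8Q\,4^i)$, and there are at most $2Q\Delta(2\Delta+2)^i=\tau^{O(1)}$ bases. Any final cluster serves as $T$. It remains to prove the claim.

*Buckets.* In each of $\Delta$ rounds, put every cluster into one of $Q$ new buckets, independently and uniformly. Fix $a\le q$ clusters and reveal their $a\Delta$ choices in turn. Each repeats an earlier choice with conditional probability at most $2^{-8}$. The probability of at least $a\Delta/4$ repeats is therefore at most $2^{a\Delta}2^{-2a\Delta}$. Since $\sum_{a\ge1}n^a2^{-a\Delta}<1$, we can fix the buckets so that
$$\text{any }a\le q\text{ clusters meet at least }a\Delta/2\text{ buckets exactly once.} \tag{3}$$

Discard one cluster from each bucket of odd size. Give half of the remaining clusters of bucket $j$ the sign $\chi_j=1$ and half the sign $\chi_j=-1$. Set $\chi_j=0$ on all other clusters. Let $T_j^+$ and $T_j^-$ be the unions of the two halves.

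By (F2), there is $O_j$ such that both $O_j\cup T_j^\pm$ are bases. Contract $O_j$ and restrict to $T_j^+\cup T_j^-$ to obtain a matroid $\mathcal M_j$. Let $\mathcal M$ be the direct sum of two copies of every $\mathcal M_j$. It has a basis $b_0$ consisting of $T_j^+$ in each first copy and $T_j^-$ in each second copy. Inside $\mathcal M$, a set of elements or of clusters stands for all copies of its members. Each element of $W$ has at most $2\Delta$ copies.

*An extremal partition.* Consider pairs consisting of an ordered partition $P_1,\dots,P_g$ of $\mathcal K$ and a basis $b$ of $\mathcal M$ with zero slack on every prefix $P_{\le i}$. Choose a pair minimizing
$$|b\setminus b_0|+z\sum_i|P_i|\log|P_i|.$$
Comparison with the trivial partition and $b_0$ gives $|b\setminus b_0|\le zn\log n$. Write $\sigma'$ for the slack of $b$ in $\mathcal M$.

Split $P_i$ into nonempty parts $P',P''$, and let $a=\sigma'(P_{<i}\cup P')$. In the minor obtained by contracting $P_{<i}$ and restricting to $P_i$, the set $b\cap P_i$ is a basis. Add $a$ elements to $b\cap P'$ to obtain a basis of $P'$ in this minor, then complete it to a basis of the minor using elements of $b$. This changes $b$ by $a$ exchanges and makes it valid for the refined partition. By minimality,
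$$a\ge z\big(|P_i|\log|P_i|-|P'|\log|P'|-|P''|\log|P''|\big)\ge z\min(|P'|,|P''|).$$
Let $\bar P_i$ be the union of the clusters in $P_i$. For any union $Y$ of clusters, submodularity now gives
$$\sigma'(Y)\ \ge\ \sum_i\sigma'\big(P_{<i}\cup(Y\cap\bar P_i)\big)\ \ge\ \sum_i\delta_{\bar P_i}(Y). \tag{4}$$

*Most clusters lie in large parts.* Every prefix has zero slack in each summand of $\mathcal M$. Hence $b$ has equally many elements over $P_i$ in the two copies of $\mathcal M_j$. For $b_0$, these two numbers differ by $z|\chi_j(P_i)|$, where $\chi_j(P_i)$ is the sum of the signs. Thus
$$\sum_{i,j}|\chi_j(P_i)|\le\frac2z|b\setminus b_0|\le\frac{n\Delta}8.$$
Suppose $n'$ clusters lie in parts of size at most $q$. By (3), and because there were at most $Q\Delta$ discards, the left side is at least $n'\Delta/2-Q\Delta$. So $n'\le n/4+2Q\le n/2$. From the larger parts we can form at least $n/(4q)$ disjoint new clusters, each a union of $q$ old clusters from one part.

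*The new list.* For each summand $\mathcal M_j$, its part of $b$ together with $O_j$ is a basis of the original matroid. Moreover,
$$r(X)\ge|X\cap O_j|+r_{\mathcal M_j}\big(X\cap(T_j^+\cup T_j^-)\big).$$
These $2Q\Delta$ bases therefore have total slack at least $\sigma'(X)$.

Given $X$, round it on each old cluster to obtain a union $Y$ of clusters. This changes $e=\sum_K\delta_K(X)$ clustered elements. Adding or removing one matroid element changes a slack by at most one, so (4) yields
$$\sigma'(X)\ge\sigma'(Y)-2\Delta e\ge\sum_i\delta_{\bar P_i}(X)-(2\Delta+1)e.$$
Appending $2\Delta+1$ copies of the old list cancels the last term. Finally, $\delta_{\bar P_i}$ is at least the sum of $\delta_K$ over the new clusters $K\subseteq\bar P_i$. □

### 5.2 A Rank Bound for 0/1 Matrices

The Cauchy matrix $1/(x_u+y_v)$ can have large rank, although multiplying its entries by $x_u+y_v$ gives rank one. We need to know that a 0/1 matrix cannot behave this way.

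**Proposition 3.** *Let $M$ be a 0/1 matrix and let $x_u,y_v>0$. If the matrix $\big((x_u+y_v)M_{uv}\big)$ has rank at most $h$, where $h\ge2$, then $\operatorname{rk}M=O(h\log^3h)$.*

*Proof.* We first make $M$ triangular by a change of small rank. Choose a row basis $u_1,u_2,\dots$ of $\big((x_u+y_v)M_{uv}\big)$ with maximum volume. By Cramer's rule, each row $u$ is a combination of these rows whose coefficient vector $c_u$ has entries in $[-1,1]$. Put
$$\pi_v=(M_{u_iv})_i,\qquad g_u=\big(c_{ui}(x_{u_i}-x_u)\big)_i,\qquad R_{uv}=M_{uv}-c_u\cdot\pi_v.$$
Then
$$(x_u+y_v)R_{uv}=g_u\cdot\pi_v,\qquad |R_{uv}|\le h+1. \tag{5}$$

Scan the columns in increasing order of $y_v$. Add $v$ to a set $P$ unless $\pi_v$ is a combination, with coefficients in $\{0,\pm1\}$, of the vectors already chosen. The chosen vectors have distinct subset sums. Therefore $2^{|P|}\le(|P|+1)^h$, and $|P|=O(h\log h)$. Every column satisfies $\pi_v=\sum_{w\in P}a_{wv}\pi_w$, where $a_{wv}\in\{0,\pm1\}$ vanishes unless $y_w\le y_v$.

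Define the integer matrix $M'_{uv}=M_{uv}-\sum_{w\in P}a_{wv}M_{uw}$. It differs from $M$ by rank at most $|P|$. The terms $c_u\cdot\pi$ cancel in this expression, so (5) gives
$$M'_{uv}=R_{uv}-\sum_wa_{wv}R_{uw}=-\sum_wa_{wv}R_{uw}\frac{y_v-y_w}{x_u+y_v}.$$
With $\Gamma=(h+1)|P|+2$, it follows that $|M'_{uv}|\le\Gamma y_v/(x_u+y_v)$. By integrality, $M'_{uv}=0$ whenever $x_u\ge\Gamma y_v$.

Next we approximate $M'$. Let $E_{uv}=(x_u+y_v)M'_{uv}/y_v$. Then $\operatorname{rk}E\le h+2|P|$ and $|E_{uv}|\le\Gamma$. Put $q=\lceil\log\Gamma\rceil$ and $\zeta_{uv}=(x_u/y_v)^{1/q}$. We have
$$M'_{uv}=\frac{E_{uv}}{1+\zeta_{uv}^q},$$
and $\zeta_{uv}\in[0,2]$ wherever $E_{uv}\ne0$.

The function $1/(1+\zeta^q)$ satisfies (F5). Indeed, within distance $1/(4q)$ of $[0,2]$, either $|\zeta|\le1/2$ or $|\arg\zeta|\le\pi/(4q)$, and in both cases $|1+\zeta^q|\ge1/2$. Replace this function by its approximating polynomial. Each matrix $(\zeta_{uv}^j)$ has rank one, so we obtain a matrix $M''$ with
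$$|M'_{uv}-M''_{uv}|\le\Gamma\epsilon,\qquad \operatorname{rk}M''=O\big(h\log h\cdot q\log(q/\epsilon)\big).$$

Take $n=\lceil C_1h\log^3h\rceil$ and $\epsilon=1/(2n^2\Gamma^2)$. The last rank is $O(h\log^2h\,\log(C_1h))$, which is at most $n/2$ for a large constant $C_1$. In any $n\times n$ submatrix of $M'$, all singular values are at most $n\Gamma$, and at least half are at most $n\Gamma\epsilon$. Its determinant has absolute value at most $(n^2\Gamma^2\epsilon)^{n/2}<1$, and being an integer it vanishes. Hence $\operatorname{rk}M<n+|P|$. □

### 5.3 Realizing an Arbitrary Linear Map

Fix bases $\beta_1,\dots,\beta_L$ and a set $T$ satisfying (2). Adding one basis, we may assume $\beta_1=V$. Let $\Pi_l$ send $x\in\mathbb Q^W$ to the vector of $\mathcal C$ that agrees with $x$ on $\beta_l$. Note that $\Pi_1$ is a 0/1 matrix. The rows of $\Pi_l$ in $\beta_l$ are unit vectors and its columns outside $\beta_l$ vanish, so $\sigma_{\beta_l}(X)=\operatorname{rk}\Pi_l[X,W\setminus X]$.

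Give each element $w$ the *ports* $(0,w),\dots,(L,w)$. Let $\Omega_X$ be the ports of the elements of $X$, and let $\Omega=\Omega_W$. When an element is used as a port index, it means its port $0$. On $\mathbb Q^\Omega$ define $\Pi=0\oplus\Pi_1\oplus\dots\oplus\Pi_L$, so that
$$\sigma(X)=\operatorname{rk}\Pi[\Omega_X,\Omega_{W\setminus X}]. \tag{6}$$
When ports carry vectors, $\Pi$ acts on each coordinate. A *local matrix of order $t$* is a matrix on $(\mathbb Q^t)^\Omega$ with no nonzero entry between ports of different elements.

**Proposition 4.** *There is a constant $C_0$ with the following property. Let $m\ge2$ satisfy $|T|\ge C_0Lm^2\log^3m$, and let $I\subseteq T$ have size $m$. Then for some $t$ there are rational local matrices $G_1,G_2$ of order $t$, with $\Pi+G_1$ and $\Pi+G_2$ invertible, such that*
$$E\ \longmapsto\ \big((\Pi+G_2)^{-1}E\,(\Pi+G_1)^{-1}\big)[I,I] \tag{7}$$
*maps the local matrices of order $t$ onto all $mt\times mt$ matrices.*

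*Proof.* Call the elements of $U=T\setminus I$ *relays*.

*Step 1: reaching the relays.* We find a local matrix $G_0$ of order one such that $R_0=(\Pi+G_0)^{-1}$ exists and $R_0[J,J']$ is invertible for all disjoint $m$-sets $J,J'\subseteq T$.

Let the local entries of $G_0$ be indeterminates. Then $\det(\Pi+G_0)\ne0$. By Jacobi's identity, it suffices that each $(\Pi+G_0)[\Omega\setminus J',\Omega\setminus J]$ be nonsingular. If one is singular, (F3) gives a submatrix whose rows lie in $\Omega_X\setminus J'$ and whose columns lie in $\Omega_{W\setminus X}\setminus J$, for some $X$. Adding the remaining such rows and columns preserves the inequality in (F3). Since the ports $0$ have zero rows and columns in $\Pi$, that inequality reads
$$\sigma(X)<m-|J'\cap X|-|J\setminus X|.$$
This contradicts $\sigma(X)\ge\min(|J\cap X|,|J'\setminus X|)$, which follows from (2). We can now choose rational entries that keep all these determinants nonzero.

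For $u\in U$, put $\phi(u)=R_0[u,I]\in\mathbb Q^m$. Any $m$ of these vectors span $\mathbb Q^m$. For $e\in\mathbb Q^U$, let $\Phi e\in(\mathbb Q^m)^\Omega$ equal $e_u\phi(u)$ at port $u$ and zero elsewhere.

*Step 2: no nearly invariant subspaces.* Choose any subspaces $B_w\subseteq\mathbb Q^m$ for $w\in W$. Let $\mathcal B$ consist of the $\eta\in(\mathbb Q^m)^\Omega$ whose value at each port of $w$ lies in $B_w$. We claim that the map
$$\Psi:\mathcal B\oplus\mathbb Q^U\to\big((\mathbb Q^m)^\Omega/\mathcal B\big)\oplus(\mathbb Q^m)^I,\qquad \Psi(\eta,e)=(\Pi\eta-\Phi e,\ \eta_I)$$
has rank at least $m^2$. Suppose not. Then three things follow.

(a) The $\eta\in\mathcal B$ with $\Pi\eta\in\mathcal B$ have codimension less than $m^2$ in $\mathcal B$.

(b) Fewer than $m^2$ relays have $\phi(u)\notin B_u$.

(c) Fewer than $m$ relays have $B_u=\mathbb Q^m$.

For (a) and (b), restrict $\Psi$ to its two summands. For (c), suppose $J$ consists of $m$ such relays. Every vector supported on the ports $J$ lies in $\mathcal B$, and $R_0[I,J]$ is invertible. Hence $\eta\mapsto((\Pi+G_0)\eta\bmod\mathcal B,\ \eta_I)$ maps $(\mathbb Q^m)^\Omega$ onto the target of $\Psi$. That target has dimension $\operatorname{codim}\mathcal B+m^2$, so the restriction to $\mathcal B$ has rank at least $m^2$. Since $G_0\mathcal B\subseteq\mathcal B$, this restriction is $\Psi(\cdot,0)$, a contradiction.

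We now use (a) to find a chain of sets of small slack. Let $W_d=\{w:\dim B_w=d\}$, with unions denoted $W_{<d}$, $W_{\le d}$ and so on. Choose coordinates on $\mathbb Q^m$ in which every $B_w$ projects isomorphically onto the first $\dim B_w$ coordinates.

Fix $1\le d\le m$. For $w\in W_{\ge d}$, choose $b_w\in B_w$ whose first $d$ coordinates are $(0,\dots,0,1)$. Given scalars $\xi$ on the ports of $W_{\ge d}$, put $\eta_{(l,w)}=\xi_{(l,w)}b_w$ there and zero elsewhere. At every port, the first $d$ coordinates of $\Pi\eta$ are $(0,\dots,0,\Pi\xi)$. If $\Pi\eta\in\mathcal B$, this forces $\Pi\xi=0$ on the ports of $W_{<d}$. By (a) and (6),
$$\sigma(W_{<d})<m^2. \tag{8}$$
This also holds trivially for $d=0$ and $d=m+1$.

Next fix $0<d<m$. For $w\in W_d$, write $B_w=\{(a,\Lambda_wa):a\in\mathbb Q^d\}$. Choose vectors $a,a'$ such that the numbers $\alpha_w=a'\cdot\Lambda_wa$ are distinct for distinct matrices $\Lambda_w$. Given $\xi\in\mathbb Q^{W_d}$, put $\eta_{(1,w)}=\xi_w(a,\Lambda_wa)$ for $w\in W_d$ and zero elsewhere. If $\Pi\eta\in\mathcal B$, then
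$$\sum_{w\in W_d}(\alpha_w-\alpha_v)\,\Pi_1[v,w]\,\xi_w=0\qquad\text{for all }v\in W_d.$$
By (a), the matrix of this system has rank less than $m^2$.

Split $W_d$ into $Y^-$ and $Y^+$ according to whether $\alpha_w$ lies below or above a threshold that is not itself one of the $\alpha_w$. Apply Proposition 3, with the distances to the threshold as $x$ and $y$. Both $\Pi_1[Y^-,Y^+]$ and $\Pi_1[Y^+,Y^-]$ have rank at most $\kappa_0=O(m^2\log^3m)$. For $X^\pm=W_{<d}\cup Y^\pm$, splitting the cut matrix into blocks gives
$$\sigma_V(X^\pm)\le\kappa_0+\sigma_V(W_{<d})+\sigma_V(W_{\le d}).$$
The quantity
$$\sigma_\beta(X^-)+\sigma_\beta(X^+)-\sigma_\beta(W_{<d})-\sigma_\beta(W_{\le d})$$
does not depend on the basis $\beta$, because the terms $|\beta\cap\cdot|$ cancel. For $\beta=V$ it is at most $2\kappa_0+2m^2$. Summing over the list and using (8),
$$\sigma(X^-)\le\kappa:=L(2\kappa_0+2m^2)+2m^2. \tag{9}$$

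Sort the elements into classes with equal $B_w$, ordered first by dimension and then by $\alpha_w$. By (2), (8) and (9), every prefix $X$ of this order has $\delta_T(X)\le\kappa$. Choose $C_0$ so that $|T|\ge2\kappa+m^2+2m$. The first prefix containing more than $\kappa$ elements of $T$ omits at most $\kappa$ of them. Its last class therefore contains all but $2\kappa$ elements of $T$, including at least $m^2+m$ relays. By (b), their common subspace contains $m$ of the vectors $\phi(u)$, so it is $\mathbb Q^m$. This contradicts (c) and proves the claim.

*Step 3: applying (F4).* Let $\mathcal U=(\mathbb Q^m)^\Omega\oplus\mathbb Q^U$ and $\mathcal U'=(\mathbb Q^m)^\Omega\oplus(\mathbb Q^m)^I$. Define $F_0(\eta,e)=(\Pi\eta-\Phi e,\eta_I)$. For ports $a,b$ of the same element, let $F_{ab}(\eta,e)$ have value $\eta_b$ at port $a$ of the first summand and zero elsewhere.

Given $\mathcal Y\subseteq\mathcal U$, let $B_w$ be spanned by the values that vectors of $\mathcal Y$ take at ports of $w$. Then $\sum_{a,b}F_{ab}\mathcal Y=\mathcal B\oplus0$. Also $\mathcal Y$ lies in $\mathcal B\oplus\mathbb Q^U$, say with codimension $j$. Step 2 gives
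$$\operatorname{codim}\mathcal Y+\dim\Big(F_0\mathcal Y+\sum_{a,b}F_{ab}\mathcal Y\Big)\ge(m|\Omega|-\dim\mathcal B+j)+(\dim\mathcal B+m^2-j)=\dim\mathcal U'.$$
By (F4), $F_0\otimes X_0+\sum F_{ab}\otimes X_{ab}$ is onto for some $t\times t$ matrices, and hence for generic ones. We may therefore take $X_0$ invertible and normalize it to the identity. We may also assume that $\Pi+G_2$ has an inverse $R_2$, where $G_2$ is the local matrix with blocks $X_{ab}$.

Consider the targets whose first component is zero. Surjectivity onto these says that
$$(e_u)_{u\in U}\in(\mathbb Q^t)^U\ \longmapsto\ \Big(\sum_u\phi_i(u)R_2[j,u]\,e_u\Big)_{i,j\in I} \tag{10}$$
is onto. Let $G_1$ be $G_0$ acting on each of the $t$ coordinates. Let $E$ have a $t\times t$ block $E_u$ at each relay's port $0$ and zeros elsewhere. Block $(j,i)$ of (7) is $\sum_u\phi_i(u)R_2[j,u]E_u$. Applying (10) to each of the $t$ columns, we can prescribe all these blocks. □

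### 5.4 Encoding a Formula

*Proof of Theorem 1.* We may assume that $k$ is large, by decreasing $c$. Propositions 2 and 4 give $L\le\tau^{O(1)}$, $m\ge\sqrt k/\tau^{O(1)}$, a set $I$, and matrices $G_1,G_2$ of some order $t_0$.

Fix a prime $p>|V|$ modulo which these matrices and $\Pi$ are defined, the two inverses exist, and (7) remains onto. Only finitely many primes fail. Proposition 4 then holds over $\mathbb F_p$ for every multiple $t$ of $t_0$. To see this, take direct sums of copies of $G_1,G_2$ and treat $E$ as an array of local matrices of order $t_0$. All choices so far depend only on $H$.

**Distributing the clauses.** Given a 3-CNF formula with $n$ clauses, assign at most $\lceil n/m\rceil$ clauses to each $i\in I$. Link consecutive occurrences of each variable. A *local solution* at $i$ gives truth values to the occurrences in its clauses, satisfies those clauses, and agrees along its internal links.

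At most $6\lceil n/m\rceil$ links leave $i$. For each $j\ne i$, list the values at $i$'s ends of the links to $j$, in an order shared with $j$. Pack them into symbols of $\mathbb F_p$, with $\lfloor\log p\rfloor$ bits per symbol. Let $t$ be the least multiple of $t_0$ with
$$t\ge\frac{6\lceil n/m\rceil}{\lfloor\log p\rfloor}+m.$$
After padding with zeros, the local solutions give a list $\mathcal L_i\subseteq\mathbb F_p^t$.

Agreement along the external links is a system of at most $mt$ equalities between symbols. Write it as $\Theta a=0$, with $\Theta$ an $mt\times mt$ matrix. The formula is satisfiable exactly when this system has a solution with every $a_i\in\mathcal L_i$.

Find by Gaussian elimination a local matrix $E$ that (7) sends to $\Theta$. Extend $a$ by zero to all ports outside $I$. The formula is then satisfiable exactly when there are $a$ and $\xi,\eta\in(\mathbb F_p^t)^\Omega$ with
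$$\Pi\xi+G_1\xi=a,\qquad \Pi\eta+G_2\eta=E\xi,\qquad \eta_I=0,\qquad a_i\in\mathcal L_i\quad(i\in I). \tag{11}$$
Indeed, the first two equations force $\eta_I=\Theta a$. The conditions in (11) at an element $w$ involve only the values of $\xi,\eta,\Pi\xi,\Pi\eta$ at the ports of $w$.

**Storing the vectors as counts.** Together, $\Pi\xi$ and $\Pi\eta$ consist of $2Lt$ vectors of the form $(c,Ac)$ over $\mathbb F_p$. Put $N=p^{4Lt}$ and write counts with $2Lt$ digits in base $p^2$. The potential on group $v$ rejects a count unless it is less than $N$ and all its digits are less than $p$. Since $|V|<p$, adding accepted group counts causes no carries. In each digit position, the digits of all counts, taken modulo $p$, thus form a vector $(c,Ac)$. Every list of $2Lt$ such vectors arises from some configuration of $H[N]$.

Each element $w$ reads its digits as proposed values of $\Pi\xi$ and $\Pi\eta$ at its ports $1,\dots,L$. Subject to the digit restriction, set its potential to $1$ exactly when there are values of $\xi,\eta$ at its ports that

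1. agree with the proposed values at each port $(l,w)$ with $w\in\beta_l$, and
2. satisfy the conditions of (11) at $w$, using the proposed values for $\Pi\xi$ and $\Pi\eta$.

All other table entries are $0$, and the unary potentials are constant.

A solution of (11) gives a configuration of positive weight. Conversely, take such a configuration and choose witnesses at every element. By condition 1, each proposed vector agrees on $\beta_l$ with the corresponding part of $\xi$ or $\eta$. It is therefore the image of that part under $\Pi_l$. Condition 2 now gives (11). So the model is feasible exactly when the formula is satisfiable.

**Asymptotics.** Since $\log p\le2\lfloor\log p\rfloor$,
$$\log N\le48Ln/m+O_H(1).$$
Each element has at most $N$ local solutions and at most $p^{2(L+1)t}\le N$ candidate witnesses. The tables can thus be built in time $O_H(N^{O(1)}n^{O(1)})$, with absolute exponents. The assumed algorithm then decides 3-SAT in time $O_H(2^{O(\gamma Ln/m)})$. ETH gives $\gamma=\Omega(m/L)$, and $m/L\ge\sqrt k/\tau^{O(1)}$. □

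### 5.5 Extensions

**Other Inference Tasks.** The bound of Theorem 1, with an adjusted constant, holds for each of these tasks:

- approximating $Z$ within any factor;
- finding a MAP configuration;
- estimating marginals to additive error $1/3$;
- sampling within total variation distance $1/2$, assuming ETH for randomized algorithms.

The first task decides feasibility. On a feasible model, the second returns a configuration of positive weight, and the fourth does so with probability at least $1/2$. For the third, clamp the variables one at a time to a value with estimated probability at least $1/2$. This preserves feasibility and takes $N|V|$ calls. In the last three cases, run the procedure with its time limit and check the weight of its output. No guarantee on infeasible models is needed.

Together with Proposition 1, this characterizes the conditions that can replace nestedness.

**Corollary 1.** *Assume ETH, in its randomized form for sampling. Let $\mathcal H$ be any class of patterns closed under blow-ups. Each of feasibility, exact marginal inference and the four tasks above takes polynomial time on $\mathcal H$ if and only if $\mathcal H$ has bounded rank-width.*

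*Proof.* Proposition 1 gives sufficiency. If rank-width is unbounded, any proposed exponent is refuted by Theorem 1 for one pattern of $\mathcal H$. □

**Removing the Group Potentials.** For exact computation of $Z$, the lower bound on the exponent, now measured in the input length, survives if the groups carry no cardinality potentials.

Take a model from Section 5.4. Its group potential $f_v$ has generating polynomial $P_v(z)=\sum_{j<N}f_v(j)z^j$. Put $g(z)=\prod_{i=1}^N(z+2i)$ and $\Gamma=(2N+1)^N$. At $z=-1,-3,\dots,-(2N+1)$, the signs of $g$ alternate, $|g|\ge1$, and $|P_v|<\Gamma$. Hence the monic polynomial $g+P_v/\Gamma$ has a root $-\lambda_{vi}$ in each of the $N$ intervening intervals, and
$$P_v(z)=\Gamma\prod_{i=1}^N(z+\lambda_{vi})-\Gamma\prod_{i=1}^N(z+2i).$$
Each product is the generating polynomial of $N$ variables with positive unary potentials. Thus $Z/\Gamma^{|V|}$ is a signed sum of $2^{|V|}$ partition functions without group potentials. Their derivatives in the $\lambda_{vi}$ are at most $2^{O_H(N\log N)}$. Computing the roots to $O_H(N\log N)$ bits by bisection therefore determines the integer $Z$.

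## 6 Discussion

Rank-width plays the role for cardinality potentials that tree-width plays for general factors. It determines the exponent of inference on each pattern up to a polynomial. Neither maximizing nor approximating enlarges the family of tractable classes closed under blow-ups.

Two limitations remain. First, the hard instances use a number of copies that may be exponential in the size of the pattern. Theorem 1 does not classify classes in which variables cannot be copied.

Second, the gap between $k^{1/2-o(1)}$ and $k$ is open. The square root is the limit of our construction. A local matrix has $|W|(L+1)^2t^2$ entries, so (7) can be onto only if $m\le(L+1)\sqrt{|W|}$. Patterns whose incidence graphs are bounded-degree expanders have $|W|=O(k)$. A nearly linear bound for all patterns would have to avoid realizing arbitrary linear maps.
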